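# A sampling theorem for the discovery of recurrent dynamics at large data steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for the discovery of dynamics usually require a small data step $h$, because different vector fields can have the same time-$h$ map. We study a fixed step of arbitrary size. Let a $C^2$ field $f$ leave a compact region forward invariant. For all but countably many $h$, every Lipschitz field that preserves the region and has the same time-$h$ map differs from $f$, on the supports of the invariant measures, by the generator of a circle symmetry. This ambiguity disappears under a sharp Nyquist condition on the difference of the two fields, and for conservative systems without such symmetries. In either case we prove stability for almost every $h$, within classes of fields with bounded derivatives and in the $L^2$ norm of an invariant measure. The modulus is logarithmic in general, and this is optimal up to the power of the logarithm. For Hamiltonian systems on compact energy regions, with Hamiltonian models, it is Hölder, with an exponent that tends to one as the smoothness grows. In that setting we obtain an a priori error bound for learning from noisy snapshots that tends to zero at fixed $h$. No ergodicity, hyperbolicity or integrability is assumed.

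**Keywords.** Learning dynamics, data-driven discovery, aliasing, Hamiltonian systems, stability estimates

## 1 Introduction

A basic task in data-driven modelling is to recover the governing function of

$$\frac{d}{dt}y(t)=f(y(t)),\qquad y(t)\in\mathbb R^D, \tag{1}$$

from states observed at a time step $h$. Widely used methods insert a neural network into a numerical integrator [4, 17], possibly with a Hamiltonian structure [7]. The data contain at most the time-$h$ map $\phi_{h,f}$. Every error analysis must therefore explain why this map determines $f$.

For linear multistep methods, Keller and Du [12] and Du, Gu, Yang and Zhou [5] proved convergence as $h\to0$ under auxiliary conditions; see [15] for recent work without them. Zhu, Wu and Tang [22] used inverse modified differential equations to bound the error by $O(h^p)$ plus the learning loss. They assume that $h$ is small, that $f$ is analytic, and that the network satisfies analytic-type derivative bounds. Related analyses cover one-step integrators [21] and kernel methods for Hamiltonians [11]. The paper [22] ends by naming large data steps and high-frequency dynamics as open problems.

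Its Example 1 shows the difficulty. The systems

$$\dot p=1,\qquad \dot q=\sin(2\pi kp/h),\qquad k\in\mathbb Z,$$

all have the same time-$h$ map. Schötz and Siebel [18] used such *aliases* to prove a minimax lower bound of order $h^\beta$ over $\beta$-Hölder fields, even for unlimited exact data. On the positive side, Zeng, Yue, Mauroy, Gonçalves and Yuan [20] obtained a critical sampling period. Their theorem needs a Koopman-invariant space that resolves the state and on which the generator is bounded, and it leaves the unbounded case open.

The counterexamples of [18, 22] are built on a translation, whose orbits never return. We show that on the recurrent part of a system, and for typical steps, the only obstruction is a rotation that commutes with the dynamics. Let $X$ be a compact forward-invariant region, and let $\mathcal M\subset X$ be the closure of the union of the supports of the invariant measures. For volume-preserving systems, $\mathcal M=X$.

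1. **Uniqueness (Theorem 1).** Let $f$ be $C^2$ and let $h$ lie outside a countable set. If a Lipschitz field $g$ preserves $X$ and has the same time-$h$ map there, then $g-f$ generates a circle action on $\mathcal M$ that commutes with the flow. In particular, $g=f$ on $\mathcal M$ if $h\operatorname{Lip}(g-f)<2\pi$. The constant $2\pi$ is sharp.

2. **Stability (Theorem 2).** Assume $h\operatorname{Lip}(g-f)\le\lambda<2\pi$, or assume that $\mathcal M=X$ and there is no circle symmetry. For almost every $h$, the recovery is logarithmically stable among $C^2$-bounded fields that preserve $X$, in the $L^2$ norm of a given invariant measure. An example shows that a power of the logarithm is the best possible modulus.

3. **Hamiltonian systems (Theorems 3 and 4).** Let $X$ be a compact regular energy region, and make either assumption of item 2. For almost every $h$, the recovery is Hölder stable among $C^s$-bounded Hamiltonian fields, $s>D$, with exponent $(s-D)/(s+1)$. For least squares with $N$ noisy snapshot pairs, the resulting statistical rate approaches $N^{-1/2}$ as $s\to\infty$. The discretization error involves the step of the solver, which can be refined, and not the data step.

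The condition in item 1 restricts only the unknown part of the field. A known part may oscillate arbitrarily fast. Our constants depend on $f$ and $h$, so there is no conflict with the minimax bound of [18].

Theorem 1 has a classical scalar precursor: an ergodic flow has ergodic time-$h$ maps for all but countably many $h$ [16]. That proof uses the orthogonality of eigenfunctions, which is not available for the action of a flow on vector fields. Results on centralizers, such as [2, 14], concern commutation with the whole flow and use additional dynamical or genericity assumptions. Our stability proofs average over $h$, as in metric Diophantine approximation and in Forni's work on time-$h$ maps of translation flows [6]. Here the averaging is combined with a dimension count that applies to every flow. The constant $2\pi$ comes from Yorke's bound on periods [19].

Section 2 fixes the setting, and Section 3 classifies the aliases. Section 4 states the error estimates, discusses their assumptions and proves them. Section 5 concludes.

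## 2 Preliminaries

### 2.1 Notations

1. We write $|\cdot|$ for the Euclidean norm and the induced operator norms. A prime denotes the Jacobian.
2. The Lipschitz constant of $g$ on a set $X$ is $[g]_X$.
3. We put $\|g\|_{(s)}=|g(0)|+\sum_{i=1}^s\sup_{\mathbb R^D}|g^{(i)}|$. For $s=1$ we allow Lipschitz fields.
4. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$.
5. Constants $C,c>0$ may depend on $f$, $X$, $\mu$, $h$ and the stated bounds on a class of fields. They do not depend on the individual field $g$.

### 2.2 Dynamical systems

The flow of $g$ is $\phi_{t,g}$, and $\phi_t=\phi_{t,f}$. The following assumption holds throughout.

**Assumption 1.** The field $f$ is $C^2$. The set $X\subset\mathbb R^D$ is compact, is the closure of its interior, and satisfies $\phi_t(X)\subset X$ for $t\ge0$.

Trapping regions of dissipative systems and compact regular energy regions are examples. After a modification far from $X$, we may assume $\|f\|_{(2)}<\infty$. Put $L=\sup|f'|$.

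An *invariant measure* is a Borel probability measure on $X$ that is preserved by $\phi_t$ for all $t\ge0$. Let $\mathcal M$ be the closure of the union of the supports of these measures. We use three standard facts.

- The set $\mathcal M$ is compact and invariant for all $t\in\mathbb R$. Every orbit in $X$ spends asymptotically all of its time near it.
- It is the support of a single invariant measure, obtained as a countable convex combination.
- If $\operatorname{div}f=0$, then $\mathcal M=X$.

The flow acts on vector fields by

$$(\mathcal T_tv)(x)=\phi_t'(x)^{-1}v(\phi_t(x)).$$

We have $\mathcal T_{t+\tau}=\mathcal T_t\mathcal T_\tau$ and $\mathcal T_tf=f$. For a given step $h$, define the Fourier coefficients

$$v_k=\frac1h\int_0^he^{-i\omega_kt}\,\mathcal T_tv\,dt,\qquad \omega_k=\frac{2\pi k}{h},\quad k\in\mathbb Z. \tag{2}$$

### 2.3 Discovery of dynamics from snapshots

A field $g$ is *admissible* if it is globally Lipschitz and $\phi_{t,g}(X)\subset X$ for $t\ge0$. We write

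$$F=\phi_{h,f},\qquad G=\phi_{h,g},\qquad v=g-f.$$

An admissible $g$ is an *alias* of $f$ if $G=F$ on $X$. Training makes $G-F$ small, and our aim is to deduce that $v$ is small.

## 3 Aliases of a dynamical system

**Definition 1.** A *rotational symmetry* of $f$ is a Lipschitz field $W$ whose flow $\psi_t$ leaves $\mathcal M$ invariant and satisfies, on $\mathcal M$,

$$\psi_{2\pi}=\mathrm{id},\qquad \psi_t\circ\phi_\tau=\phi_\tau\circ\psi_t\quad(t,\tau\in\mathbb R).$$

If $W$ is a rotational symmetry, the flow of $f+(2\pi/h)W$ on $\mathcal M$ is $\phi_t\circ\psi_{2\pi t/h}$. Its time-$h$ map on $\mathcal M$ is therefore $F$, for every $h$. The next theorem says that typical steps have no other ambiguity on $\mathcal M$.

**Theorem 1.** *Under Assumption 1 there is a countable set $\mathcal H\subset(0,\infty)$, depending only on $f$ and $X$, with the following property. Let $h\notin\mathcal H$ and let $g$ be an alias of $f$.*

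*(i) The field $\frac h{2\pi}(g-f)$ is a rotational symmetry of $f$.*

*(ii) If $h[g-f]_X<2\pi$, then $g=f$ on $\mathcal M$. If in addition $g$ is $C^1$, then $g'=f'$ on $\mathcal M$.*

When $\mathcal M=X$, part (i) and the preceding remark describe all aliases on $X$. We need three lemmas. The first is an approximate form of the classical identity $G'g=g\circ G$.

**Lemma 1.** *Let $g$ be admissible with $\|g\|_{(1)}\le R$, and put $\varepsilon=\sup_X|G-F|$. Then $\sup_X|\mathcal T_hv-v|\le C\sqrt\varepsilon$.*

*Proof.* The map $G$ commutes with $\phi_{t,g}$. Hence, for $x\in X$ and $0<t\le1$,

$$|F(\phi_{t,g}(x))-\phi_{t,g}(F(x))|\le(1+e^R)\varepsilon .$$

The vector on the left equals $t\,[F'(x)g(x)-g(F(x))]+O(t^2)$. Thus $|F'g-g\circ F|\le C(\varepsilon/t+t)$ on $X$.

Take $t=\min(1,\sqrt\varepsilon)$, or let $t\to0$ if $\varepsilon=0$, and note that $\varepsilon\le\operatorname{diam}X$. The claim follows from $\mathcal T_hv-v=(F')^{-1}(g\circ F-F'g)$. ∎

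The second lemma is where recurrence enters.

**Lemma 2.** *Let $A_t(x)$, for $t\in\mathbb R$ and $x\in\mathcal M$, be a continuous family of invertible $n\times n$ matrices with $A_{t+\tau}(x)=A_t(\phi_\tau(x))A_\tau(x)$. For all but countably many $h>0$, every $w\in C(\mathcal M;\mathbb C^n)$ with $w\circ\phi_h=A_hw$ satisfies $w\circ\phi_t=A_tw$ for all $t$.*

*Proof.* Let $\Sigma$ be the set of $\omega\in\mathbb R$ for which some continuous $w\ne0$ satisfies

$$w\circ\phi_t=e^{i\omega t}A_tw\qquad\text{for all }t. \tag{3}$$

We first show that $\Sigma$ is countable. Suppose it is not, and choose one solution of (3) for each $\omega\in\Sigma$. These solutions are distinct, and $C(\mathcal M;\mathbb C^n)$ is separable. So there are solutions $w_j$ and $w$, with frequencies $\nu_j\ne\omega$ and $\omega$, such that $\eta_j=\sup|w_j-w|\to0$.

For some $c>0$, the set $\{|w|>c\}$ has positive mass for an invariant measure with support $\mathcal M$. By Birkhoff's theorem there is a point $x$ for which

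$$I=\{t\ge0:|w(\phi_t(x))|>c\}$$

has positive density. Consider the subspace

$$E=\Big\{\xi\in\mathbb C^n:\sup_{t\ge0}|A_t(x)\xi|<\infty\Big\}.$$

It is finite dimensional, so $|A_t(x)\xi|\le C|\xi|$ for all $\xi\in E$ and $t\ge0$. By (3), it contains $w(x)$ and every $w_j(x)$. Applying this bound to $\xi=w_j(x)-w(x)$ gives

$$|e^{-i\nu_jt}w_j(\phi_t(x))-e^{-i\omega t}w(\phi_t(x))|\le C\eta_j\qquad(t\ge0).$$

Consequently $|e^{i(\nu_j-\omega)t}-1|\le(C+1)\eta_j/c$ on $I$. Since $\nu_j\ne\omega$, the set of times satisfying this inequality has density $O(\eta_j)$. This contradicts the positive density of $I$.

Now exclude the countably many $h$ for which $2\pi k/h\in\Sigma$ for some integer $k\ne0$. Suppose $w\circ\phi_h=A_hw$. Then $t\mapsto A_t^{-1}(w\circ\phi_t)$ is $h$-periodic, and its $k$-th Fourier coefficient solves (3) with $\omega=2\pi k/h$. All coefficients with $k\neq0$ vanish, so this function of $t$ is constant. ∎

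The third lemma is Yorke's bound [19]. We recall a short proof by Wirtinger's inequality; compare [3].

**Lemma 3.** *Let $z$ be an $h$-periodic solution of $\dot z=v(z)$. If $v$ has Lipschitz constant $\ell<2\pi/h$ on the orbit, then $z$ is constant.*

*Proof.* Let $\bar z$ be the mean of $z$. Since $\dot z$ has mean zero,

$$\int_0^h|\dot z|^2=\frac1{2h}\int_0^h\!\!\int_0^h|\dot z(t)-\dot z(\tau)|^2\,dt\,d\tau\le\ell^2\int_0^h|z-\bar z|^2\le\Big(\frac{\ell h}{2\pi}\Big)^2\int_0^h|\dot z|^2 .\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 2 to the action $\xi\mapsto\phi_t'\xi$ on vectors and to the action $B\mapsto\phi_t'B(\phi_t')^{-1}$ on matrices. Let $\mathcal H$ be the union of the two exceptional sets. Lemma 1 gives $\mathcal T_hv=v$ on $X$. Hence

$$\mathcal T_tv=v\quad\text{on }\mathcal M\text{ for all }t. \tag{4}$$

Next we show that $\mathcal M$ is invariant under the flow of $g$. If $\nu$ is an $F$-invariant probability measure on $X$, then $h^{-1}\int_0^h(\phi_t)_*\nu\,dt$ is invariant under the flow, and its support contains that of $\nu$. Thus $\mathcal M$ is the closure of the union of the supports of the $F$-invariant measures. The same description applies to $g$ and $G$. Since $G=F$ on $X$, both fields have the same set $\mathcal M$.

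For $x\in\mathcal M$, the curve $z(t)=\phi_{-t}(\phi_{t,g}(x))$ therefore stays in $\mathcal M$. By (4),

$$\dot z=(\mathcal T_tg)(z)-f(z)=v(z).$$

Also $z(h)=x$. So the flow of $v$ preserves $\mathcal M$ and is $h$-periodic there. By (4), each $\phi_\tau$ maps its orbits in $\mathcal M$ to orbits with the same parametrization. This proves (i), and Lemma 3 gives the first claim of (ii).

Suppose now that $g$ is $C^1$ and $h[v]_X<2\pi$, and put $B=v'$. Since $X$ is the closure of its interior, identities between $C^1$ functions on $X$ may be differentiated, and $|B|\le[v]_X$ on $X$. Differentiating $F'v=v\circ F$ and using $v=0$ on $\mathcal M$, we obtain $F'B=(B\circ F)F'$ on $\mathcal M$. By Lemma 2,

$$\phi_t'B=(B\circ\phi_t)\,\phi_t'\quad\text{on }\mathcal M\text{ for all }t.$$

It follows that $\phi_t'(x)e^{tB(x)}$ solves the variational equation of $g$ along the common orbit of $x\in\mathcal M$. Since $G'=F'$, we get $e^{hB(x)}=I$. Thus $B(x)$ is diagonalizable with eigenvalues in $(2\pi i/h)\mathbb Z$. The bound $h|B(x)|<2\pi$ forces $B(x)=0$. ∎

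In what follows, rotational aliases are excluded in one of two ways.

**(A)** The fields $g$ under consideration satisfy $h[g-f]_X\le\lambda$, for a fixed $\lambda<2\pi$.

**(B)** We have $\mathcal M=X$, and every $C^1$ rotational symmetry of $f$ vanishes on $X$.

Condition (A) holds if $f-f_0$ and $g-f_0$ have Lipschitz constants at most $\lambda/(2h)$ on $X$, where $f_0$ is any known field. This is the usual Nyquist condition, imposed on the unknown part only. Condition (B) restricts neither $g$ nor the size of $h$, and it can often be checked at one point.

**Corollary 1.** *Suppose that $\mathcal M=X$ and that the interior of $X$ is connected. Suppose that this interior contains an equilibrium $x_0$ at which $f'$ has $D$ distinct nonzero real eigenvalues. Then (B) holds. Hence, for $h\notin\mathcal H$, every $C^1$ alias equals $f$ on $X$.*

*Proof.* Let $W$ be a $C^1$ rotational symmetry. Its flow maps equilibria in $X$ to equilibria, and $x_0$ is isolated among them. So $W(x_0)=0$. The matrix $W'(x_0)$ commutes with $f'(x_0)$, so it is diagonal in a real basis. Since $e^{2\pi W'(x_0)}=I$, it vanishes.

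Let $Z$ be the set of interior points where $W=0$ and $W'=0$. It is nonempty and relatively closed. Each point of $Z$ is the center of a ball in $X$ on which $W$ has Lipschitz constant less than one. Orbits that start close enough to the center stay in this ball for time $2\pi$, and are constant by Lemma 3. Hence $Z$ is open, and it is the whole interior. ∎

For example, let $H=|p|^2/2+V(q)$, where $V$ has a local maximum whose Hessian has distinct negative eigenvalues. Then (B) holds on every compact connected regular energy region containing the corresponding equilibrium. The Duffing oscillator is the simplest case.

## 4 Error analysis

### 4.1 Main results

The first estimate applies to every system satisfying Assumption 1.

**Theorem 2.** *Let $\mu$ be an invariant measure. For Lebesgue-almost every $h>0$ the following holds. Let $R>0$, and assume (A) or (B). There is a constant $C$ such that every admissible $C^2$ field $g$ with $\|g\|_{(2)}\le R$ satisfies*

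$$\|g-f\|_\mu\le C\,\big[\log(2+1/\varepsilon)\big]^{-\frac1{2D+4}},\qquad \varepsilon=\sup_X|\phi_{h,g}-\phi_{h,f}| .$$

The right side is understood as zero when $\varepsilon=0$.

Hamiltonian structure gives a much stronger estimate. Let $\mathbb J$ be the standard symplectic matrix.

**Assumption 2.** The dimension $D$ is even, and $f=\mathbb J\nabla H$ with $H\in C^\infty$. The set $X$ is a compact connected component of $\{H\le E\}$, with $\nabla H\ne0$ on $\partial X$. The measure $\mu$ is normalized Lebesgue measure on $X$.

**Theorem 3.** *Under Assumption 2, for Lebesgue-almost every $h>0$ the following holds. Let $s>D$ be an integer, let $R>0$, and assume (A) or (B). There is a constant $C$ such that every $C^s$ field $g=\mathbb J\nabla K$ with $\|g\|_{(s)}\le R$ satisfies*

$$\|g-f\|_\mu\le C\,\|\phi_{h,g}-\phi_{h,f}\|_\mu^{\frac{s-D}{s+1}} .$$

*The field $g$ need not be admissible.*

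The dynamics in Theorem 3 may be integrable, chaotic or mixed. Since $\phi_{h,af}=\phi_{ah,f}$, both theorems can also be read with $h$ prescribed. They then apply to $af$ for almost every speed $a>0$, however large.

We now turn to learning. Let $x_1,\dots,x_N$ be independent samples from $\mu$, and let

$$y_n=\phi_{h,f}(x_n)+\xi_n .$$

The errors $\xi_n$ are i.i.d., centered, bounded and independent of the $x_n$. Let $\Phi_g$ consist of $h/\Delta t$ steps of size $\Delta t$ of a fixed explicit Runge–Kutta method of order $p$, applied to $g$. The training loss is

$$\mathcal L_N(g)=\frac1N\sum_{n=1}^N|\Phi_g(x_n)-y_n|^2 .$$

**Theorem 4.** *Let $h$, $s$, $R$ and the assumptions be as in Theorem 3, and let $1\le p\le s$. Let $\mathcal N$ be any nonempty class of fields to which that theorem applies, and put*

$$e_{\rm app}=\inf_{g\in\mathcal N}\sup_X|g-f| .$$

*With probability at least $1-2\exp(-N^{D/(s+D)})$, every $\hat g\in\mathcal N$ with $\mathcal L_N(\hat g)\le\inf_{\mathcal N}\mathcal L_N+e_{\rm opt}$ satisfies*

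$$\|\hat g-f\|_\mu\le C\Big(\Delta t^{\,p}+e_{\rm app}+e_{\rm opt}^{1/2}+N^{-\frac{s}{2(s+D)}}\Big)^{\frac{s-D}{s+1}} .$$

*The constant does not depend on $N$, $\Delta t$, $e_{\rm opt}$ or $\mathcal N$.*

For instance, assume (B), and let $\chi$ be a smooth compactly supported cutoff equal to one near $X$. Take for $\mathcal N$ the fields $\mathbb J\nabla(\chi K_\theta)$ with $\|\cdot\|_{(s)}\le R$, where $K_\theta$ is a tanh network. Such networks approximate smooth functions together with their derivatives on compact sets [10]. If $R>\|\mathbb J\nabla(\chi H)\|_{(s)}$, then $e_{\rm app}\to0$ as the width grows. Thus every term in the bound can be made small while $h$ stays fixed.

### 4.2 The necessity of the assumptions

**Example 1 (transient motion).** Let $f(x)=-x$ on $X=[-1,1]$, so that $\mathcal M=\{0\}$. For any $h$ and small $a\ne0$, put

$$g(x)=\frac{-x}{1+a\cos(2\pi h^{-1}\log|x|)},\qquad g(0)=0.$$

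In the variable $\tau=-\log|x|$, the time needed to advance by $h$ is the integral of $1+a\cos(2\pi\tau/h)$ over a period, which is $h$. So $g$ is a Lipschitz alias with $[g-f]_X=O(|a|)$. It agrees with $f$ on $\mathcal M$ but not on $X$. Hence $\mathcal M$ cannot be replaced by $X$ in Theorem 1.

**Example 2 (the constant $2\pi$ and exceptional steps).** Let $H=|x|^2/2$ on the unit disc in $\mathbb R^2$. For every $h$, the field $g=(1+2\pi/h)f$ is an alias with $h[g-f]_X=2\pi$. So the constant in Theorem 1(ii) is sharp.

Next use polar coordinates $(r,\theta)$, and fix a smooth $\chi\ne0$ supported in $(1/2,1)$. Let $\Psi$ be the time-one map of the Hamiltonian $k^{-m}\chi(r)\cos k\theta$. Put $K=H\circ\Psi$ and $g=\mathbb J\nabla K$. For $m=m(s)$ large enough, Taylor expansion gives

$$K-H=\pm k^{1-m}\chi(r)\sin k\theta+O(k^{-m})\quad\text{in }C^{s+1}.$$

As $k\to\infty$, we therefore have $\|g-f\|_{(s)}\to0$ and $\|g-f\|_\mu\ge ck^{-m}$.

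The flow of $g$ is $\Psi^{-1}\circ\phi_t\circ\Psi$, and $\Psi$ commutes with rotation by $2\pi/k$. So the two flows agree at all times $2\pi l/k$, and

$$\sup_X|G-F|\le C\,|h-2\pi l/k|\qquad(l\in\mathbb Z).$$

If $h/2\pi$ is rational, there are aliases arbitrarily close to $f$. The set $\mathcal H$ can thus be dense. If $h/2\pi$ is a Liouville number, every Hölder estimate fails. So the null set in Theorem 3 cannot be replaced by a countable set.

**Example 3 (the logarithm is necessary).** We construct a smooth system for which, for every $h$ and $s$, there are admissible $g_j\to f$ in $C^s$ and numbers $A_j\to\infty$ with

$$\sup_X|\phi_{h,g_j}-\phi_{h,f}|\le Ce^{-A_j},\qquad \|g_j-f\|_\mu\ge cA_j^{-m'} . \tag{5}$$

Here $m'$ depends only on $s$. The construction uses fast rational approximation, in the spirit of [1].

Choose an irrational $\alpha$ and vectors $k_j\in\mathbb Z^2\setminus\{0\}$ such that $\lambda_j=k_j\cdot(1,\alpha)$ and $A_j=|\lambda_j|^{-1/2}$ satisfy

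$$A_j\ge\exp(j+|k_j|+A_1+\dots+A_{j-1}).$$

This is achieved by choosing the partial quotients of $\alpha$ successively large. On the two-torus put

$$\partial=\partial_{\theta_1}+\alpha\partial_{\theta_2},\qquad S_j=A_j\cos(k_j\cdot\theta),\qquad \Sigma_j=S_1+\dots+S_j,\qquad b=\sum_j\partial S_j .$$

The amplitude of $\partial S_j$ is $1/A_j$. Hence $b$ is smooth and $|b-\partial\Sigma_j|\le Ce^{-A_j}$.

Let $X\subset\mathbb R^6$ be the product of three closed annuli around unit circles, with angles $\theta_1,\theta_2,\varphi$. Keep the radii fixed and consider

$$\dot\theta=(1,\alpha),\qquad \dot\varphi=b(\theta)\sin\varphi+w(\theta)(1+\cos\varphi),$$

extended outside $X$ by a cutoff. The field $f$ corresponds to $w=0$. Let $\mu$ be Haar measure on the torus where the radii equal one and $\varphi=0$.

Reduce $\vartheta=k_j\cdot\theta$ to $[-\pi,\pi)$. Let $\eta$ be a smooth bump supported in $(-\pi,\pi)$ and equal to one on $[-\pi/2,\pi/2]$. The field $g_j$ corresponds to

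$$w_j=\sigma_j\,\eta(\vartheta)\,e^{\Sigma_j-A_j}\cos\frac{2\pi\vartheta}{h\lambda_j}.$$

We have $e^{\Sigma_j-A_j}\le A_j$, and $\|w_j/\sigma_j\|_{C^s}\le CA_j^m$ for some $m=m(s)\ge1$. Take $\sigma_j=A_j^{-m-1}$. Then $g_j\to f$ in $C^s$.

On $|\vartheta|\le A_j^{-1/2}$ we have $e^{\Sigma_j-A_j}\ge c/A_j$, and the cosine runs through many periods. This gives the lower bound in (5) with $m'=m+3$.

In the variable $y=\tan(\varphi/2)$, the last equation reads $\dot y=by+w$. So the two time-$h$ maps differ by a translation in $y$, of size

$$\int_0^he^{\int_t^hb}\,w_j\,dt=\sigma_je^{\Sigma_j(\theta(h))-A_j}\int_0^h\eta(\vartheta)\cos\frac{2\pi\vartheta}{h\lambda_j}\,dt+O(e^{-A_j}).$$

If $\vartheta$ stays in $[-\pi/2,\pi/2]$, the last integral is zero, because $\dot\vartheta=\lambda_j$. Otherwise $S_j\le0$ at some time. Then $S_j(\theta(h))\le h$, and the prefactor is $O(e^{-A_j})$. A translation in $y$ changes $\varphi$ by at most twice its size, which proves (5).

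### 4.3 Proofs

We estimate the coefficients (2) separately. The mean $v_0$ is controlled directly by the data. The other coefficients are controlled for almost every $h$, by Lemma 5 for general systems and by Lemma 6 for Hamiltonian ones. Throughout, $\Lambda=\operatorname{supp}\mu\subset\mathcal M$.

**Lemma 4.** *Let $g$ be $C^2$ with $\|g\|_{(2)}\le R$, and put $\kappa=\sup_\Lambda(|v|+|v'|)$. Then*

$$\|v_0\|_\mu\le C\big(\|G-F\|_\mu+\kappa\|v\|_\mu\big).$$

*Proof.* For $x\in\Lambda$ put

$$e(t)=\phi_{t,g}(x)-\phi_t(x),\qquad a(x)=\int_0^h|v(\phi_t(x))|\,dt\le h\kappa .$$

Gronwall's inequality gives $|e(t)|\le e^{Rh}a(x)$ on $[0,h]$. By Taylor's formula,

$$\dot e=f'(\phi_t(x))\,e+v(\phi_t(x))+\rho,\qquad |\rho|\le\kappa|e|+R|e|^2\le C\kappa\,a(x).$$

Variation of constants yields

$$F'(x)^{-1}\big(G(x)-F(x)\big)=hv_0(x)+O(\kappa\,a(x)).$$

Finally, $\|a\|_\mu\le h\|v\|_\mu$ by the invariance of $\mu$. ∎

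The next lemma is a quantitative version of Lemma 2. Along each orbit, the variational equation has only $D$ independent solutions. Plancherel's theorem then limits the set of frequencies at which a Lipschitz field can resemble one of them.

**Lemma 5.** *For almost every $h>0$ and every $R$ there is a constant $C$ with the following property. If $v$ is $C^1$, $\|v\|_{(1)}\le R$ and $\delta=\sup_\Lambda|\mathcal T_hv-v|$, then*

$$\sum_{k\ne0}\|v_k\|_\mu^2\le C\,[\log(2+1/\delta)]^{-\frac1{D+2}} .$$

*Proof.* **Step 1: a frequency density independent of $v$.** Let $T=2^j$ and $r=T^{-1/(D+2)}$. In the space $L^2([0,T],dt/T;\mathbb C^D)$, let $P_x$ be the orthogonal projection onto the $D$-dimensional subspace

$$\{t\mapsto\phi_t'(x)\xi:\ \xi\in\mathbb C^D\}.$$

For a bounded Borel function $w:\Lambda\to\mathbb C^D$, put

$$w_{\omega,x}(t)=e^{-i\omega t}w(\phi_t(x)),\qquad q(w,\omega)^2=\int\|P_xw_{\omega,x}\|^2\,d\mu(x).$$

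By invariance, $\int\|w_{\omega,x}\|^2d\mu=\|w\|_\mu^2$. So $q(\cdot,\omega)$ is a seminorm bounded by $\|\cdot\|_\mu$.

Partition $\Lambda$ into at most $Cr^{-D}$ Borel sets $Q_n$ of diameter at most $r$. With the standard basis $\mathbf e_l$ of $\mathbb C^D$, define

$$\Theta_j(\omega)=\sum_{n,l}q(\mathbf 1_{Q_n}\mathbf e_l,\omega)^2 .$$

Let $\zeta_1,\dots,\zeta_D$ be an orthonormal basis of the range of $P_x$, with components $\zeta_{a,l}$. Plancherel's theorem gives

$$\sum_{a,n,l}\int_{\mathbb R}\Big|\frac1T\int_0^Te^{-i\omega t}\mathbf 1_{Q_n}(\phi_t(x))\,\overline{\zeta_{a,l}(t)}\,dt\Big|^2d\omega=\frac{2\pi}{T^2}\sum_a\int_0^T|\zeta_a|^2dt=\frac{2\pi D}T .$$

Integrating in $x$, we obtain

$$\int_{\mathbb R}\Theta_j(\omega)\,d\omega=\frac{2\pi D}{T}. \tag{6}$$

Suppose that $w$ has supremum and Lipschitz constant at most $C$. Approximate it within $Cr$ by a function that is constant on each $Q_n$. The Cauchy–Schwarz inequality then gives

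$$q(w,\omega)^2\le C\big(r^2+r^{-D}\Theta_j(\omega)\big). \tag{7}$$

**Step 2: choice of $h$.** Define

$$Z_j(h)=r^{-D}\sum_{1\le|k|\le1/r}\Theta_j(2\pi k/h).$$

Let $I\subset(0,\infty)$ be a compact interval. The substitution $\omega=2\pi k/h$ and (6) give

$$\int_IZ_j\,dh\le C_I\,r^{-D}T^{-1}\sum_{1\le k\le1/r}\frac1k\le C_I\,r^2\log(2/r).$$

The numbers $r=r_j$ decrease geometrically, so $\sum_jZ_j/r_j$ is integrable on $I$. For almost every $h$ we therefore have

$$Z_j(h)\le C(h)\,r_j\qquad\text{for all }j. \tag{8}$$

Fix such an $h$. This choice does not depend on $v$ or $R$.

**Step 3: the Fourier coefficients.** Put $w=v_k$ and $\omega=\omega_k$. Since $f$ is $C^2$, formula (2) shows that $w$ has bounded supremum and Lipschitz constant on $\Lambda$, uniformly in $k$. It also gives

$$e^{-i\omega t}\mathcal T_tw-w=\frac1h\int_0^te^{-i\omega\tau}\,\mathcal T_\tau(\mathcal T_hv-v)\,d\tau .$$

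Multiplying by $\phi_t'(x)$, we find

$$|w_{\omega,x}(t)-\phi_t'(x)w(x)|\le\delta\,Te^{LT}/h\qquad(0\le t\le T).$$

The function $t\mapsto\phi_t'(x)w(x)$ lies in the range of $P_x$. Hence

$$\|v_k\|_\mu\le q(v_k,\omega_k)+\delta\,Te^{LT}/h. \tag{9}$$

For large $|k|$ we use a different bound. The derivative $\partial_t\mathcal T_tv=\mathcal T_t(v'f-f'v)$ is bounded on $[0,h]\times\Lambda$. Integration by parts in (2) gives $|v_k|\le C/|k|$. So the indices $|k|>1/r$ contribute at most $Cr$ to the sum.

For the remaining indices combine (7), (8) and (9). We obtain, for every $j$,

$$\sum_{k\ne0}\|v_k\|_\mu^2\le C\big(T^{-1/(D+2)}+\delta^2e^{C_1T}\big),\qquad T=2^j,$$

with a constant $C_1$ independent of $j$. For small $\delta>0$, choose the largest $j$ with $C_1T\le\log(1/\delta)$. For $\delta=0$, let $j\to\infty$. When $\delta$ is bounded below, the claim follows from $|v_k|\le C/|k|$. ∎

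*Proof of Theorem 2.* Take $h\notin\mathcal H$ for which Lemma 5 holds. We first claim that

$$\kappa=\sup_{\Lambda}(|v|+|v'|)\to0\quad\text{as }\varepsilon\to0,\text{ uniformly over the class.} \tag{10}$$

Consider any sequence in the class with $\varepsilon\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ on compact sets. The limit $g_\infty$ is a $C^1$ alias.

Under (A), the limit also satisfies (A), so Theorem 1(ii) gives $g_\infty=f$ and $g_\infty'=f'$ on $\mathcal M$. Under (B), Theorem 1(i) gives $g_\infty=f$ on $X$, and the derivatives agree there as well. This proves (10).

By invariance, $\|v\|_\mu\le e^{Lh}\|\mathcal T_tv\|_\mu$ for $0\le t\le h$. Parseval's identity gives

$$\|v\|_\mu^2\le e^{2Lh}\sum_{k\in\mathbb Z}\|v_k\|_\mu^2 .$$

Lemma 1 yields $\delta\le C\sqrt\varepsilon$. Lemmas 4 and 5 then imply

$$\|v\|_\mu^2\le C\Big(\varepsilon^2+\kappa^2\|v\|_\mu^2+[\log(2+1/\varepsilon)]^{-\frac1{D+2}}\Big).$$

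By (10), the middle term can be absorbed when $\varepsilon\le\varepsilon_0$, for some $\varepsilon_0>0$. For $\varepsilon>\varepsilon_0$ the theorem follows by enlarging $C$. ∎

For Hamiltonian systems we can work with scalar functions, on which the flow acts unitarily. The next lemma is a small-divisor estimate that needs no information about the spectrum.

**Lemma 6.** *Let $U_t=e^{itA}$ be a strongly continuous unitary group on a Hilbert space. Let $V_1\subset V_2\subset\cdots$ be subspaces of finite dimensions $d_j\ge1$. For almost every $h>0$ there is a constant $C$ such that*

$$\|U_tu-u\|\le Cj^2d_j\,\|U_hu-u\|\qquad(j\ge1,\ u\in V_j,\ 0\le t\le h).$$

*Proof.* Put $\varrho(\omega)=\min(1,|\omega|)$ and $\tau_j=1/(j^2d_j)$. Define the set of resonant frequencies

$$B_j(h)=\{\omega\in\mathbb R:|e^{ih\omega}-1|<\tau_j\varrho(\omega)\}.$$

It never contains $0$.

Fix $\omega\ne0$ and a compact interval $I\subset(0,\infty)$. If $\omega\in B_j(h)$, then $h$ lies within $\pi\tau_j/(2\max(1,|\omega|))$ of a multiple of $2\pi/|\omega|$. At most $C_I(1+|\omega|)$ such intervals meet $I$. Hence, uniformly in $\omega$,

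$$|\{h\in I:\omega\in B_j(h)\}|\le C_I\tau_j . \tag{11}$$

Choose an orthonormal basis of $\varrho(A)V_j$, and let $\nu_j$ be the sum of the spectral measures of its elements. The total mass of $\nu_j$ is at most $d_j$. By (11) and Fubini's theorem,

$$\sum_j\int_I\nu_j(B_j(h))\,dh\le C_I\sum_jj^{-2}<\infty .$$

For almost every $h$ there is therefore an index $j_0$ such that $\nu_j(B_j(h))\le1/2$ for all $j\ge j_0$.

Let $j\ge j_0$, $u\in V_j$ and $w=\varrho(A)u$. Expanding $w$ in the chosen basis and using the Cauchy–Schwarz inequality, we get

$$\|\mathbf 1_{B_j(h)}(A)w\|^2\le\nu_j(B_j(h))\,\|w\|^2\le\tfrac12\|w\|^2 .$$

At least half of the spectral mass of $w$ thus lies outside $B_j(h)$. There $\varrho(\omega)\le\tau_j^{-1}|e^{ih\omega}-1|$, so

$$\|w\|^2\le2\tau_j^{-2}\|U_hu-u\|^2 .$$

Finally, $|e^{it\omega}-1|\le\max(2,h)\varrho(\omega)$ for $0\le t\le h$. This proves the claim for $j\ge j_0$. The smaller indices follow from $V_j\subset V_{j_0}$. ∎

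*Proof of Theorem 3.* Let $U_tu=u\circ\phi_t$ on $L^2(\mu)$. Let $V_j$ consist of the polynomials of degree at most $2^j$, so that $d_j\le C2^{jD}$. Take $h\notin\mathcal H$ for which Lemma 6 holds.

Normalize $K(0)=0$, and put

$$u=K-H,\qquad m=s+1,\qquad \varepsilon=\|G-F\|_\mu .$$

The function $u$ is bounded in $C^m$ on a cube containing $X$, uniformly over the class.

Each flow conserves its own Hamiltonian. Therefore $u\circ F-u=K\circ F-K\circ G$, and

$$\|U_hu-u\|_\mu\le C\varepsilon .$$

By Jackson's theorem, $u$ is within $C2^{-jm}$ of an element of $V_j$, uniformly on $X$. Lemma 6 gives

$$\|U_tu-u\|_\mu\le Cj^22^{jD}(\varepsilon+2^{-jm})\qquad(0\le t\le h).$$

Choose $2^{jm}$ comparable to $1/\varepsilon$, or let $j\to\infty$ if $\varepsilon=0$. We obtain

$$\|U_tu-u\|_\mu\le C\varepsilon^{1-D/m}\log^2(2+1/\varepsilon), \tag{12}$$

where the right side is zero for $\varepsilon=0$.

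Since $\phi_t$ is symplectic, $\mathcal T_tv-v=\mathbb J\nabla(U_tu-u)$. The function $U_tu-u$ is bounded in the Sobolev space $W^{m,2}(X)$, and $X$ has smooth boundary. We may therefore use the interpolation inequality

$$\|\nabla w\|_\mu\le C\|w\|_\mu^{1-1/m}\|w\|_{W^{m,2}(X)}^{1/m}.$$

The strict inequality $(1-D/m)(1-1/m)>(s-D)/(s+1)$ absorbs the logarithm in (12). Thus

$$\|\mathcal T_tv-v\|_\mu\le C\varepsilon^{\frac{s-D}{s+1}}\qquad(0\le t\le h). \tag{13}$$

Average (13) over $t$ and apply Lemma 4. This gives

$$\|v\|_\mu\le C\Big(\varepsilon^{\frac{s-D}{s+1}}+\varepsilon+\kappa\|v\|_\mu\Big). \tag{14}$$

It remains to prove (10) for the present class. A sequence with $\varepsilon\to0$ has a subsequence converging in $C^1$ on compact sets to a field $g_\infty=\mathbb J\nabla K_\infty$. Its time-$h$ map equals $F$ on $X$.

Passing to the limit in (12) shows that $K_\infty$ is a first integral of $f$ on $X$. By the antisymmetry of $\mathbb J$, we get $g_\infty\cdot\nabla H=0$ on $X$. So $g_\infty$ is tangent to $\partial X$ and is admissible. Theorem 1 now applies as in the proof of Theorem 2, and (10) follows.

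For small $\varepsilon$ we absorb the last term of (14). For $\varepsilon$ bounded below the estimate holds with a larger constant. ∎

*Proof of Theorem 4.* We use the usual covering argument for least squares; see [8]. All Runge–Kutta stages that start in $X$ remain in a fixed ball $\mathcal B$. The standard stability and convergence estimates [9] give

$$\sup_X|\Phi_g-\Phi_{\tilde g}|\le C\sup_{\mathcal B}|g-\tilde g|,\qquad \sup_X|\Phi_g-\phi_{h,g}|\le C\Delta t^{\,p}, \tag{15}$$

uniformly for $g,\tilde g\in\mathcal N$ and $\Delta t\le h$.

Put $d_g=\|\Phi_g-F\|_\mu$ and

$$Z_{g,n}=|\Phi_g(x_n)-y_n|^2-|\xi_n|^2 .$$

These variables are uniformly bounded, have mean $d_g^2$, and have second moment at most $Cd_g^2$. Let $\bar Z_g$ be their average over $n$. For fixed $g$, Bernstein's inequality gives

$$|\bar Z_g-d_g^2|\le\tfrac12d_g^2+Ct/N$$

with probability at least $1-2e^{-t}$.

Let $\eta=N^{-s/(s+D)}$. By the Kolmogorov–Tikhomirov bound [13], $\mathcal N$ has an $\eta$-net in $C(\mathcal B)$ with at most $\exp(C\eta^{-D/s})$ elements. Note that $\eta^{-D/s}=N\eta$. Take a union bound over the net, with $t$ a sufficiently large multiple of $N\eta$, and extend to $\mathcal N$ by (15). With probability at least $1-2e^{-N\eta}$,

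$$\tfrac12d_g^2-C\eta\le\bar Z_g\le\tfrac32d_g^2+C\eta\qquad\text{for all }g\in\mathcal N .$$

The difference $\mathcal L_N(g)-\bar Z_g$ does not depend on $g$. Hence

$$d_{\hat g}^2\le3\inf_{g\in\mathcal N}d_g^2+2e_{\rm opt}+C\eta .$$

Gronwall's inequality and (15) give $\inf_{\mathcal N}d_g\le C(e_{\rm app}+\Delta t^{\,p})$. Using (15) once more,

$$\|\phi_{h,\hat g}-F\|_\mu\le C\big(\Delta t^{\,p}+e_{\rm app}+e_{\rm opt}^{1/2}+\eta^{1/2}\big).$$

Theorem 3 completes the proof. ∎

## 5 Summary

For all but countably many data steps, the time-$h$ map on a compact forward-invariant region determines the governing function on $\mathcal M$, up to rotational symmetries. When these are excluded by (A) or (B), almost every step gives stable recovery within classes of fields with bounded derivatives. The modulus is logarithmic for general systems and Hölder for Hamiltonian systems with Hamiltonian models. In the latter case, least squares with a sufficiently accurate solver and a sufficiently rich model class converges at a fixed data step of arbitrary size.

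The results have limitations. The data must cover the region $X$, and transient motion is not recovered. The constants depend on $f$ and $h$, and we do not compute them. We do not claim that the exponents in Theorems 2–4 are optimal. Theorem 4 concerns a loss with solver substeps; it does not remove the $O(h^p)$ bias of the multistep loss in [22], and it does not analyze the optimization.

One further question is left open. The measure in Example 3 is singular, and we do not know whether Hölder stability holds, with respect to volume and for almost every step, for all volume-preserving systems under (A) or (B).
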